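# Sharp Optimality Gaps in Distributionally Robust Probabilistic Prediction for Robustly Invertible Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust probabilistic prediction (DRPP), introduced by Xu and He, seeks predictive densities with the best worst-case log score over a set of stochastic systems. Their Gaussian predictor, Eig-DRPP, comes with an optimality gap bound of $dT\log R+O(T)$, where $d$ is the dimension, $T$ the horizon and $R$ a cap on the model error. We determine how far the predictor and the bound can be improved. We consider time-invariant linear nominal models under linear feedback, with an uncertain noise mean and a model error of at most $\min\{c|z|,R\}$ at the state-control pair $z$. When every matrix in the associated uncertainty ball is invertible, we find the optimal score and the best score of $J$-component Gaussian mixtures up to $O(T)$, uniformly in $R$. If moreover $R=\infty$ and the model is not robustly stable, then up to $O(T)$ Eig-DRPP loses $\frac{d+1}{2}T\log T$, the best Gaussian predictor loses $\frac12T\log T$, and the best $J$-component mixture loses $\frac12T\log\cdots\log T$, with $J$ logarithms. Explicit predictors attain these values. As $R\to\infty$, the gap bound can be multiplied by $\frac{d+1}{2d}$ for all the linear models considered, and this factor is sharp. For general Lipschitz error radii its leading term cannot be improved.

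## I. Introduction

### A. Background

A probabilistic predictor observes a dynamical system and announces a density for the next state. It is scored by the logarithm of that density at the realized state. In the DRPP framework of Xu and He [1], the evolution function and the first two noise moments are only known approximately. The predictor maximizes its worst-case expected cumulative score.

Two Gaussian predictors are proposed in [1]. Noise-DRPP ignores the error in the evolution function, and Eig-DRPP widens the covariance to cover it. Both treat each step separately. If the model error is at most $R$, the bound of [1, Thm. 6] on the suboptimality of Eig-DRPP is $dT\log R+O(T)$.

### B. Motivation

This bound leaves three questions open. First, it is a difference of two estimates of the value, so it does not show that any predictor gains that much. Second, it is infinite when only the operator norm of the model error is bounded, a case that motivates the ambiguity set in [1]. Third, it does not say whether a better Gaussian, or a Gaussian mixture, would close the gap.

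The answers depend on a multistep effect. When the admissible error grows with the state, a worst-case system must keep the state large. It must therefore spend almost all of its error in a most destabilizing direction, and this makes it predictable.

### C. Contributions

We study linear nominal models with the error radius used in the linear experiments of [1].

- We bound the score of every predictor, and of every $J$-component Gaussian mixture predictor, even if it uses the whole past. The second bound contains a $J$-fold iterated logarithm.
- Under robust invertibility, we construct a predictor, Costate-DRPP, that matches each bound up to $O(T)$. It infers the next model error from the previous one by a closed-form rule.
- We show that the gap bound of [1] improves asymptotically by the sharp factor $\frac{d+1}{2d}$ on linear models. We also construct a Lipschitz error radius for which every Gaussian predictor loses the whole bound, up to $O(T)$.

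### D. Organization

Section II discusses earlier work and Section III collects the tools. Section IV formulates the problem. Section V states the main theorem and its key lemmas. Sections VI and VII give the matching bounds. Section VIII contains consequences and examples, and Section IX concludes. Longer proofs are in the appendices.

## II. Related Work

*a) Robust probabilistic prediction:* Moment-based robust predictors for dynamical systems were studied in [2]. The closest work is [1], from which we take the problem, Eig-DRPP and the gap bound. Our proofs do not use its theorems. We know of no published lower bound on the multistep gap of these predictors.

*b) Log-score games:* The duality between worst-case log loss and maximum entropy is due to Topsøe [3] and Grünwald and Dawid [4]. A sequential form appears in [5]. Our upper bound for unrestricted densities is a normalization argument in the manner of Shtarkov [6].

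*c) Worst-case growth of uncertain systems:* We use the extremal norm of Barabanov [7], [8]. Its dual description is studied in [9]. That the most destabilizing trajectories satisfy a costate equation is the basis of the variational approach surveyed in [10]. We prove a quantitative version for noisy, nearly extremal trajectories and use it to predict.

*d) Gaussian mixtures:* Gaussian sums are a classical representation of predictive densities [11], and the Laplace density is a continuous Gaussian scale mixture [12]. Here we need to know how well a fixed number of components can dominate an exponential tail.

## III. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\operatorname{dir}v=v/|v|$. Logarithms are natural. The *loss* is the negative of the score.

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the dimension, the system matrices, the noise parameters, the initial state and $J$. **They never depend on $T$, $R$, the time step, the predictor or the admissible system.**

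### A. Extremal Norms

The joint spectral radius of a compact set $\mathcal M$ of real $d\times d$ matrices is
$$\lambda=\lim_{k\to\infty}\max_{M_i\in\mathcal M}\|M_k\cdots M_1\|^{1/k}.$$
Suppose $\mathcal M\ne\{0\}$ has no nontrivial common invariant subspace. Barabanov's theorem [7], [8] states that $\lambda>0$ and that some norm $\Psi$ satisfies $\max_{M\in\mathcal M}\Psi(Mx)=\lambda\Psi(x)$ for all $x$.

We apply it to $\mathcal M=\{A+\Delta C:\|\Delta\|\le1\}$ with $C$ invertible. This set has nonempty interior, so the hypothesis holds. Let $\mathcal B$ be the unit sphere of the norm dual to $\Psi$. Then
$$\lambda\Psi(x)=\max_{|b|\le|Cx|}\Psi(Ax+b)=\max_{\ell\in\mathcal B}\big(\ell^\top Ax+|\ell||Cx|\big).\tag{1}$$
We say that $\ell\in\mathcal B$ *norms* $y$ if $\ell^\top y=\Psi(y)$. Note that $\Psi(x)\asymp|x|$, and that $|\ell|\asymp1$ on $\mathcal B$. The model is *robustly stable* if $\lambda<1$.

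### B. Iterated Logarithms

For $N\ge1$ let
$$L_1(N)=N,\qquad L_{j+1}(N)=1+\log L_j(N),\qquad L_\infty(N)=1.$$
Each $L_j$ is nondecreasing and concave, and $1\le L_{j+1}\le L_j$. By induction, $L_j(aN)\le aL_j(N)$ for $a\ge1$. For fixed finite $J$ and large $N$, $\log L_J(N)$ is the $J$-fold logarithm of $N$ up to $O(1)$. Define
$$\varphi_J(N)=\tfrac{d+1}{2}\log N-\tfrac12\log L_J(N)\ \ge0 .$$

## IV. Problem Formulation

### A. System Model and Ambiguity Set

The nominal model is $\bar f(x,u)=A_0x+B_0u$ with $x\in\mathbb R^d$, and the control policy is $u=Kx$. The squared error radius of [1, Def. 2] is
$$\gamma_0(z)=\min\{c|z|,R\}^2,\qquad z=(x,u),\quad c>0,\quad R\in[1,\infty].$$
Put $A=A_0+B_0K$ and $C=c(I+K^\top K)^{1/2}$. An admissible system then satisfies
$$x_{k+1}=Ax_k+b_k+w_k,\qquad |b_k|\le r(x_k):=\min\{|Cx_k|,R\},\tag{2}$$
where, conditionally on $x_k$,
$$(\mathbb Ew_k)^\top\bar\Sigma^{-1}(\mathbb Ew_k)\le\gamma_1,\qquad \gamma_3\bar\Sigma\preceq\mathbb Ew_kw_k^\top\preceq\gamma_2\bar\Sigma.\tag{3}$$
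The nominal noise mean is thus zero. As in [1, Assumption 3] and the Bellman equation there, the system chooses $b_k$ and the law of $w_k$ separately, and measurably, at each time and state.

**Assumption 1 (Standing).** $x_0\neq0$, $\bar\Sigma\succ0$, $\gamma_1,\gamma_2>0$ and $0\le\gamma_3\le\gamma_2$.

**Assumption 2 (Robust invertibility).** $A$ is invertible and $\|CA^{-1}\|<1$.

Assumption 2 says that every matrix in $\mathcal M$ is invertible. It is used only where stated.

### B. Predictor Model

A policy maps $(k,x_k)$ measurably to a continuous positive density $\hat p_k$ whose logarithm grows at most quadratically in absolute value. Its worst-case score is
$$\inf\ \mathbb E\sum_{k=0}^{T-1}\log\hat p_k(x_{k+1}),$$
where the infimum is over admissible systems. We consider policies for which these expectations are defined.

Let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of $\bar\Sigma$, and write $r=r(x_k)$. Eig-DRPP predicts a Gaussian centered at the nominal next state. Its covariance has the eigenvectors of $\bar\Sigma$, and its eigenvalues $s_i$ minimize
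$$\sum_{i=1}^d\Big(\log s_i+\frac{\gamma_2\sigma_i}{s_i}\Big)+\max_i\frac{r^2+2r\sqrt{\gamma_1\sigma_i}}{s_i}.\tag{4}$$
This is problem $\mathbf P_3$ of [1].

### C. Problem of Interest

Let $V_{\rm Eig}$ be the worst-case score of Eig-DRPP, and let $V^*=V_\infty$ be the supremum over all policies. For finite $J$, let $V_J$ be the supremum over policies that always predict a mixture of at most $J$ nondegenerate Gaussians. We seek the gaps in
$$V_{\rm Eig}\le V_1\le V_2\le\dots\le V^*.$$
Taking $b_k=0$ and $w_k\sim\mathcal N(0,\gamma_2\bar\Sigma)$, Gibbs' inequality gives the upper bound of [1, Thm. 4]:
$$V^*\le-\tfrac T2\log\det(2\pi\mathrm e\gamma_2\bar\Sigma)=O(T).\tag{5}$$

## V. Main Methodology

### A. Main Result

Define $H$, $n$ and $\tau$ by the following table.

| | $H$ | $n$ | $\tau$ |
|---|---|---|---|
| $\lambda<1$ | $0$ | $0$ | $1$ |
| $\lambda=1$ | $T\log\min\{T,R\}$ | $T$ | $\min\{T,R\}$ |
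| $\lambda>1$ | $\sum_{k=0}^{T-1}\min\{k\log\lambda,\log R\}$ | $\min\{T,1+\lfloor\log_\lambda R\rfloor\}$ | $n$ |

Informally, $H$ is the largest cumulative log-radius that the system can reach. To reach it, the system must use all but about a fraction $1/\tau$ of its error budget during $n$ steps.

**Theorem 1 (Values up to $O(T)$).** Under Assumption 1, fix $J\in\{1,2,\dots,\infty\}$. Uniformly in $R\in[1,\infty]$:

i) $V_{\rm Eig}=-dH+O(T)$.

ii) $V_J\le-dH+n\varphi_J(\tau)+O(T)$, and $V^*\ge-dH+n\log\tau-O(T)$.

iii) If Assumption 2 also holds, then $V_J=-dH+n\varphi_J(\tau)+O(T)$. In particular,
$$V^*-V_{\rm Eig}=\tfrac{d+1}2\,n\log\tau+O(T),\qquad V^*-V_J=\tfrac12\,n\log L_J(\tau)+O(T).$$

The theorem follows from Theorems 2 and 3 below. We first prepare three lemmas.

### B. The Scale of Eig-DRPP

**Lemma 1.** For any nominal map, at a state with radius $r$, the loss of Eig-DRPP is at least $d\log(1+r)-O(1)$ for every outcome. Its expected loss is at most $d\log(1+r)+O(1)$.

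*Proof.* Put $s_i=(1+r)^2\zeta_i$ and subtract $2d\log(1+r)$ from (4). The result is $O(1)$ when all $\zeta_i=1$. Since a maximum is at least an average, the result is always at least $\sum_i(\log\zeta_i+c_0/\zeta_i)$ for a constant $c_0>0$. Each summand is bounded below and diverges at $0$ and $\infty$. Hence the minimizer has $\zeta_i\asymp1$. Both claims follow, because $\mathbb E|b_k+w_k|^2\lesssim(1+r)^2$. ∎

The gap bound of [1, Thm. 6] is $T/2$ times the minimum of (4) at $r=R$, minus $\frac T2(d+\log\det\gamma_2\bar\Sigma)$. By the same proof, it equals
$$\mathcal G=dT\log R+O(T).\tag{6}$$

### C. Gaussian Mixtures and Exponential Tails

For finite $J$, let $q_{J,N}$ be the equal-weight mixture of the densities $\mathcal N(0,L_j(N))$, $j=1,\dots,J$. Let $q_{\infty,N}(s)=\frac12\mathrm e^{-|s|}$.

**Lemma 2.** Let $N\ge1$.

i) Let $q$ be a combination of $J<\infty$ Gaussian densities on $\mathbb R$, with nonnegative weights of sum at most one. If $q(s)\ge m\,\mathrm e^{-s}$ on $[0,N]$, then $m\lesssim L_J(N)^{-1/2}$.

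ii) For $J\le\infty$ and all $s\in\mathbb R$,
$$-\log q_{J,N}(s)\le\tfrac12\log L_J(N)+|s|+\frac{s^2}{2N}+O(1).$$

*Proof.* See Appendix A. ∎

### D. The Costate Rule

Along a trajectory of (2), define
$$S_k=1+|x_k|,\qquad D_k=\lambda\Psi(x_k)-\Psi(Ax_k+b_k),\qquad \varepsilon_k=\frac{1+D_k+|w_k|^2}{S_k}.$$
By (1), $0\le D_k\le\lambda\Psi(x_k)$. The quantity $D_k$ is the growth that the system gives up at step $k$, since
$$\Psi(x_{k+1})\le\lambda\Psi(x_k)-D_k+\Psi(w_k).\tag{7}$$
If $\ell$ norms $Ax_k+b_k$, then (1) also gives
$$|\ell||Cx_k|-\ell^\top b_k\le D_k.\tag{8}$$

Let Assumption 2 hold. For $x\ne0$ and a unit vector $v$, set
$$g=\frac{A^{-\top}C^\top Cx}{|Cx|},\qquad a=\operatorname{dir}(A^{-\top}v),$$
$$e(x,v)=\Big(a^\top g+\sqrt{(a^\top g)^2+1-|g|^2}\Big)a-g.\tag{9}$$
Here $|g|\le\|CA^{-1}\|<1$. Therefore $e(x,v)$ is the only unit vector $e$ for which $A^\top(e+g)$ is a positive multiple of $v$. It is Lipschitz in $v$, uniformly in $x$.

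We predict the direction of $b_k$ by $e_k=e(x_k,v_k)$, with either of two choices:

- (a) $v_k$ is the direction of the shortest vector that norms $x_k$. This depends only on $x_k$, as the policy class requires.
- (b) $v_k=\operatorname{dir}(x_k-Ax_{k-1})$. This uses one step of memory but does not require $\Psi$.

Whenever these formulas are undefined, $e_k$ is a fixed unit vector. Put $\beta_k=b_k/|Cx_k|$, with $\beta_k=0$ if $x_k=0$. The misalignment is
$$m_k=1-e_k^\top\beta_k\in[0,2].$$

**Lemma 3.** Under Assumption 2, with either choice of $v_k$, every trajectory satisfies
$$m_k\lesssim\min\{1,\varepsilon_{k-1}\}+\varepsilon_k\qquad(k\ge1).$$

*Proof.* See Appendix B. ∎

Thus, apart from noise, the system can leave the predicted direction only by giving up growth.

## VI. Value Function Upper Bound

### A. Reduction to a Single Path

Let $\mu>0$ be given by $\mu^2=\min\{\gamma_1,\gamma_2/2\}\min_i\sigma_i$.

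**Lemma 4.** Consider any closed-loop nominal map $\bar f$ and radius $r$. Let $\bar x_0=x_0,\bar x_1,\dots,\bar x_T$ satisfy $|\bar x_{k+1}-\bar f(\bar x_k)|\le r(\bar x_k)+\mu$. Then the worst-case score of a policy is at most its score on this path.

*Proof.* Write $\bar x_{k+1}-\bar f(\bar x_k)=\bar b_k+a_k$ with $|\bar b_k|\le r(\bar x_k)$ and $|a_k|\le\mu$. Fix $\delta\in(0,1)$.

At time $k$ in state $\bar x_k$, use the error $\bar b_k$. Let the noise equal $a_k$ with probability $1-\delta$, and otherwise draw it from
$$\mathcal N\big(0,\ \delta^{-1}(\gamma_2\bar\Sigma-(1-\delta)a_ka_k^\top)\big).$$
In all other states, use zero error and noise $\mathcal N(0,\gamma_2\bar\Sigma)$. These laws satisfy (3), and every Gaussian used has covariance at least $\gamma_2\bar\Sigma/2$.

The system follows the path through step $k$ with probability $(1-\delta)^{k+1}$. After leaving it, the system almost surely never returns. So on the complementary event step $k$ is Gaussian, and Gibbs' inequality bounds its conditional expected score by a constant. Let $\delta\to0$. ∎

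### B. Densities on a Spherical Cap

**Lemma 5.** Fix $t_*\in(0,\frac12]$. Let $p$ be a mixture of $J$ Gaussians on $\mathbb R^d$, or any continuous positive density if $J=\infty$. For every unit vector $e$ and every $\theta\ge1$, there is $\beta$ with $|\beta|\le1$ and $t:=1-e^\top\beta\le t_*$ such that
$$-\log p(\beta)\ge\theta t-\varphi_J(\theta)-O(1).$$
The constant may depend on $t_*$.

*Proof.* Since $\varphi_J\ge0$, the case $\theta<2/t_*$ follows from the case $\theta=2/t_*$. So assume $\theta\ge2/t_*$.

Let $M$ be the minimum of $p(\beta)\mathrm e^{\theta t}$ over the cap $\{|\beta|\le1,\ t\le t_*\}$. The slice of the cap at depth $t$ is a $(d-1)$-dimensional ball of radius at least $\sqrt t$. Hence, under $p$, the variable $s=\theta t-1$ has a density satisfying
$$q(s)\gtrsim M\theta^{-(d+1)/2}\mathrm e^{-s}\qquad\text{for }0\le s\le N:=t_*\theta-1 .$$
Here $N\ge t_*\theta/2\ge1$. For finite $J$, $q$ is a mixture of $J$ Gaussians and Lemma 2 i) applies. For $J=\infty$, integrate over $[0,1]$. In both cases $M\lesssim\theta^{(d+1)/2}L_J(\theta)^{-1/2}$. Take $\beta$ to be a minimizer. ∎

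**Theorem 2 (Upper bounds).** Under Assumption 1,
$$V_{\rm Eig}\le-dH+O(T),\qquad V_J\le-dH+n\varphi_J(\tau)+O(T).$$
The second bound also holds for policies that use the whole past.

*Proof.* See Appendix C. ∎

## VII. Value Function Lower Bound

### A. Costate-DRPP

Given a precision $\theta_k\ge1$, write $\xi=y-Ax_k-|Cx_k|e_k$ and define
$$\hat p_k(y)=\frac{\theta_k}{S_k}\,q_{J,\theta_k}\!\Big(\frac{\theta_k\,e_k^\top\xi}{S_k}\Big)\Big(\frac{\theta_k}{2\pi S_k^2}\Big)^{\frac{d-1}2}\exp\Big(-\frac{\theta_k|\xi-(e_k^\top\xi)e_k|^2}{2S_k^2}\Big).\tag{10}$$
For finite $J$ this is a mixture of $J$ Gaussians. For $J=\infty$ it is Laplace along $e_k$, with scale $S_k/\theta_k$, and Gaussian across $e_k$, with scale $S_k/\sqrt{\theta_k}$. Its center lies on the boundary of the uncapped error ball.

**Algorithm 1: Costate-DRPP** (for $\lambda\ge1$)

*Input:* the model, $T$, $J$ and a constant $\eta\in(0,1]$. For $k=0,\dots,T-1$:

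1. If $k\ge n$, output the Eig-DRPP density and go to the next step.
2. Compute $e_k$ from (9).
3. Set $\theta_k=S_k$ if $\lambda=1$, and $\theta_k=1+\eta(n-1-k)$ if $\lambda>1$.
4. Output the density (10).

### B. Performance Guarantee

**Theorem 3 (Lower bounds).** Under Assumption 1:

i) $V_{\rm Eig}\ge-dH-O(T)$.

ii) Let $\lambda\ge1$, let Assumption 2 hold, and let $\eta$ be a sufficiently small constant. With either choice of $v_k$, the worst-case score of Costate-DRPP is at least $-dH+n\varphi_J(\tau)-O(T)$.

iii) If $\lambda\ge1$, then $V^*\ge-dH+n\log\tau-O(T)$, even without Assumption 2.

*Proof.* See Appendix D. ∎

*Proof of Theorem 1.* For $\lambda\ge1$, combine Theorem 2 with Theorem 3, using choice (a). For $\lambda<1$, Theorem 3 i) and (5) show that all the values are $O(T)$. ∎

**Remark 1.** Under Assumption 2, a predictor with memory can score $V^*-O(T)$ without computing $\lambda$ or $\Psi$. Take $J=\infty$ and choice (b). Form the uniform Bayesian mixture of Eig-DRPP, the schedule for $\lambda=1$, and the schedules for $\lambda>1$ with $1\le n\le T$ and $\eta\in\{1,2^{-1},\dots,2^{-T}\}$. On every path it scores within $O(\log T)$ of its best member.

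## VIII. Consequences and Examples

### A. Operator-Norm Model Error

**Corollary 1.** Let Assumptions 1 and 2 hold, with $R=\infty$ and $\lambda\ge1$. Then
$$V^*-V_{\rm Eig}=\tfrac{d+1}{2}T\log T+O(T),$$
and for each fixed finite $J$, as $T\to\infty$,
$$V^*-V_J=\tfrac12T\underbrace{\log\cdots\log}_{J}T+O(T).$$

*Proof.* Here $n=\tau=T$ in Theorem 1 iii). ∎

So no fixed number of Gaussian components keeps the gap per step bounded, while one Laplace factor does.

For example, the zero-input experiment of [1] has $A=\begin{pmatrix}1&0.1\\0&1\end{pmatrix}$ and $C=0.3I$. Then $\|CA^{-1}\|\le0.33$, and $\lambda\ge1.3$ because $A+0.3I\in\mathcal M$. If the cap is removed, Eig-DRPP loses $\frac32T\log T$, the best Gaussian loses $\frac12T\log T$, and the best two-component mixture loses $\frac12T\log\log T$, each up to $O(T)$. With a fixed cap, such as the value $R=5$ used there, Theorem 1 only says that the gaps are $O(T)$.

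### B. The Sharp Constant for Linear Models

**Corollary 2.** Under Assumption 1,
$$\limsup_{R\to\infty}\ \sup_T\ \frac{V^*-V_{\rm Eig}}{\mathcal G}\le\frac{d+1}{2d}.$$
The limit is $0$ if $\lambda\ne1$. If $\lambda=1$ and Assumption 2 holds, the ratio tends to $\frac{d+1}{2d}$ as $R\to\infty$ with $T\ge R$.

*Proof.* Use Theorem 1 and (6). If $\lambda\neq1$, then $n\log\tau=o(T\log R)$ uniformly in $T$. If $\lambda=1$, then $n\log\tau=T\log\min\{T,R\}$. ∎

The extremal case occurs in every dimension, for instance with $A=0.7I$ and $C=0.3I$.

### C. Extension: A Lipschitz Error Radius

**Theorem 4 (The bound is attained).** Fix $d$ and noise parameters as in Assumption 1, and take $\bar f=0$ with zero input. For each $R\ge1$ there are a $2$-Lipschitz radius $r\le R$ and an initial state such that, for all $T\ge R$,
$$V^*-V_1=\mathcal G+O(T),\qquad V^*-V_{\rm Eig}=\mathcal G+O(T).$$
The constants depend only on $d$ and the noise parameters.

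*Proof.* Fix a finite set $Z_0$ of unit vectors that contains the signed coordinate vectors, and such that every unit vector has inner product at least $7/8$ with one of its elements. Let $Z=RZ_0$, take $x_0\in Z$, and set
$$t(x)=\min\{\operatorname{dist}(x,Z),R\},\qquad r(x)=(R-2t(x))_+ .$$

*Step I: Gaussian predictors.* On $Z$ the radius is $R$. The uniform law on the $2d$ points of $Z$ on the coordinate axes has covariance $(R^2/d)I$. The average loss of any Gaussian on these points is therefore at least $\frac d2\log(2\pi\mathrm eR^2/d)$. Move to the worst of them at each step. Lemmas 4 and 1 give
$$-dT\log R-O(T)\le V_{\rm Eig}\le V_1\le-dT\log R+O(T).$$

*Step II: A better predictor.* Let $\omega=\min\{t,R-t\}$. Both $t$ and $\omega$ are $1$-Lipschitz. Since $t(b_k)\ge R-|b_k|\ge\min\{2t(x_k),R\}$, we have
$$t(x_{k+1})\ge t(x_k)+\omega(x_k)-|w_k|.$$
Summing gives $\sum_{k\le T}\mathbb E\,\omega(x_k)=O(T+R)=O(T)$.

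For $|y|\le R$, the choice of $Z_0$ gives $\operatorname{dist}(y,Z)^2\le R^2-\frac34R|y|$. Hence $R-t(y)\ge\frac38|y|$, and so $\operatorname{dist}(y,Z\cup\{0\})\le3\omega(y)$. Applying this to $y=b_k$ yields
$$\operatorname{dist}(x_{k+1},Z\cup\{0\})\le3\omega(x_{k+1})+4|w_k|.$$
The function $\exp(-\operatorname{dist}(y,Z\cup\{0\}))$ has integral $O(1)$. Predicting the corresponding density at every step therefore loses $O(T)$. With (5), this gives $V^*=O(T)$, and (6) completes the proof. ∎

## IX. Conclusion

For robustly invertible linear models with an uncertain noise mean, we determined the DRPP value and the best score of each Gaussian mixture class up to $O(T)$. The optimal gain over Eig-DRPP is obtained by predicting the model error through a costate rule. The gap bound of [1] improves by the sharp factor $\frac{d+1}{2d}$ for linear models, and is tight to leading order for Lipschitz radii.

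The $O(T)$ constants are not explicit and are not claimed to be uniform as $\lambda\to1$. The case $\gamma_1=0$ is not treated. Without robust invertibility, the coefficient of $n\log\tau$ in $V^*-V_{\rm Eig}$ is only located between $1$ and $\frac{d+1}2$.

## Appendix A: Proof of Lemma 2

We may assume $m>0$. A weighted Gaussian component $g$ with variance $v$ satisfies
$$g(s)g(s')\le v^{-1}\mathrm e^{-(s-s')^2/(4v)}\qquad\text{for all }s,s'.\tag{11}$$

*Step I: Part i) for $J=1$.* By (11), $m^2\le1/v$ and $m^2\mathrm e^{-N}\le v^{-1}\mathrm e^{-N^2/(4v)}$. If $v\ge N/8$, then $m^2\le8/N$. Otherwise $N\le N^2/(8v)$, and so $m^2\le v^{-1}\mathrm e^{-N^2/(8v)}\le8/N^2$.

*Step II: Induction on $J$.* Let $J\ge2$. Integration over $[0,1]$ gives $m\le2$, so we may assume that $N$ is large. Since $L_J(N)\le1+\log N$, we may also assume $m\ge N^{-1/8}$. Put $N'=\frac18\log N\in[1,N/2]$.

Some component satisfies $g(N)\ge m\,\mathrm e^{-N}/J$. Suppose that it also satisfies $g(s)>\frac m2\mathrm e^{-s}$ for some $s\in[0,N']$. Then $g(s)\ge\frac12N^{-1/4}$, so $v\le4\sqrt N$ by (11). Using (11) again,
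$$\frac{N^{-3/8}\mathrm e^{-N}}{2J}\le g(s)g(N)\le\frac{\mathrm e^{-N^2/(16v)}}{v}\le\frac{32}{N^2}\,\mathrm e^{-N^{3/2}/128}.$$
This is false for large $N$.

Hence the other $J-1$ components sum to at least $\frac m2\mathrm e^{-s}$ on $[0,N']$. By induction, $m\lesssim L_{J-1}(N')^{-1/2}$. Part i) follows, because $L_J(N)=L_{J-1}(1+8N')\le9L_{J-1}(N')$.

*Step III: Part ii).* The case $J=\infty$ is immediate. Otherwise let $j$ be the least index below $J$ with $L_{j+1}(N)\le|s|$, and let $j=J$ if there is none. Then
$$\log L_j(N)\le|s|+\log L_J(N).$$
Moreover, either $j=1$ or $|s|<L_j(N)$, so $s^2/L_j(N)\le|s|+s^2/N$. Bounding $q_{J,N}$ below by its $j$th term proves the claim. ∎

## Appendix B: Proof of Lemma 3

Write $x=x_{k-1}$ and $y=x_k$. The symbols $b,\beta,w,D,\varepsilon$ refer to step $k-1$, and primed symbols refer to step $k$. We use the identity
$$2(1-e^\top\beta)=|e-\beta|^2+(1-|\beta|^2)\qquad(|e|=1).\tag{12}$$

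*Step I: Reduction.* Since $m_k\le2$, we may assume that $\varepsilon$ is below a small constant. Then $|x|\ge1$ and $D+|w|\le2\varepsilon|x|$. Also $|\Psi(y)-\lambda\Psi(x)|\le D+\Psi(w)$. Therefore
$$1+|x|\asymp|x|\asymp|y|\asymp1+|y| .$$

*Step II: Almost norming vectors of $y$ point along $b$.* Let $h$ have dual norm at most one, with $|h|\gtrsim1$ and $h^\top y\ge\Psi(y)-\alpha$. By (1),
$$h^\top Ax+|h||Cx|\le\lambda\Psi(x)=\Psi(y-w)+D\le h^\top(Ax+b)+\alpha+2\Psi(w)+D .$$
Cancel $h^\top Ax$, divide by $|h||Cx|$ and use (12). This gives
$$|\operatorname{dir}h-\beta|^2\lesssim\varepsilon+\alpha/|x|.\tag{13}$$

If $h_0$ norms $y$, then (13) with $\alpha=0$ gives $|\operatorname{dir}h_0-\beta|\lesssim\sqrt\varepsilon$. The vector $(y-Ax)/|Cx|=\beta+w/|Cx|$ is then within $O(\sqrt\varepsilon)$ of the unit vector $\operatorname{dir}h_0$, and so is its direction. For both choices (a) and (b), we conclude that
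$$|v_k-\beta|^2\lesssim\varepsilon.\tag{14}$$

*Step III: Transporting the next costate backwards.* Let $\ell$ norm $Ay+b'$, and put $e_*=\operatorname{dir}\ell$. By (8),
$$1-e_*^\top\beta'\lesssim\varepsilon'.\tag{15}$$
With $g$ as in (9) at the point $y$, define
$$h=\frac1\lambda\Big(A^\top\ell+|\ell|\frac{C^\top Cy}{|Cy|}\Big)=\frac{|\ell|}\lambda A^\top(e_*+g).$$
This vector meets the three conditions of Step II:

- For every $z$, $\lambda h^\top z\le\ell^\top Az+|\ell||Cz|\le\lambda\Psi(z)$. So its dual norm is at most one.
- Assumption 2 gives $|h|\gtrsim1$.
- $\lambda h^\top y=\ell^\top Ay+|\ell||Cy|\ge\ell^\top(Ay+b')=\lambda\Psi(y)-D'$.

Thus (13) applies with $\alpha=D'/\lambda$. Together with (14), it gives $|\operatorname{dir}h-v_k|^2\lesssim\varepsilon+\varepsilon'$.

By the uniqueness property of (9), $e(y,\operatorname{dir}h)=e_*$. The Lipschitz property then gives $|e_k-e_*|^2\lesssim\varepsilon+\varepsilon'$. Finally, by (12) and (15),
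$$m_k\le|e_k-e_*|^2+2(1-e_*^\top\beta')\lesssim\varepsilon+\varepsilon'.\qquad∎$$

## Appendix C: Proof of Theorem 2

For $\lambda<1$, use (5). Assume $\lambda\ge1$. Put $t_*=\frac12$ if $\lambda=1$, and $t_*=\min\{\frac12,\frac14\log\lambda\}$ if $\lambda>1$. We use $1-t\ge\mathrm e^{-2t}$ on $[0,\frac12]$.

*Step I: A family of paths.* Given $x_k$, let $\ell$ attain the last maximum in (1). Since $\mathcal B=-\mathcal B$, we have $\ell^\top Ax_k\ge0$. With $e=\operatorname{dir}\ell$, set
$$x_{k+1}=Ax_k+r(x_k)\beta+\mu e,\qquad|\beta|\le1,\quad t_k:=1-e^\top\beta\le t_*.\tag{16}$$
Lemma 4 applies to every such path. Using $\Psi(x_{k+1})\ge\ell^\top x_{k+1}$, we get
$$\Psi(x_{k+1})\ge\begin{cases}(1-t_k)\lambda\Psi(x_k)+\mu|\ell|,&|Cx_k|\le R,\\ |\ell|R/2,&|Cx_k|>R.\end{cases}$$
Choose a constant $a>0$ not exceeding $\Psi(x_0)$ or $\min\{\mu,\frac12\}\min_{\ell\in\mathcal B}|\ell|$. Then $Y_k=\min\{\Psi(x_k)/a,R\}$ satisfies
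$$Y_k\ge1,\qquad r(x_k)\gtrsim Y_k,\qquad Y_{k+1}\ge\min\{\lambda\mathrm e^{-2t_k}Y_k+1,\ R\}.\tag{17}$$

*Step II: The cumulative radius.* Let $Q=2\sum_{k<n}t_k$. We show that, for a constant $\kappa\ge1$,
$$\sum_{k<T}\log Y_k\ge H-O(T)-\kappa\tau Q.\tag{18}$$

Let $\lambda=1$, and put $j=\min\{k,\lfloor\tau\rfloor-1\}$. Iterating (17) from time $k-j$ gives
$$\log Y_k\ge\log(j+1)-2\sum_{i=k-j}^{k-1}t_i .$$
When we sum over $k$, each $t_i$ occurs at most $\tau$ times. The logarithms sum to $T\log\tau-O(T)$, because $\tau\le T$. This proves (18).

Let $\lambda>1$. For $k\le n$, (17) gives $\log Y_k\ge\min\{k\log\lambda,\log R\}-Q$. If $n<T$, then $\lambda^n>R$. Since $\lambda\mathrm e^{-2t_k}\ge\sqrt\lambda$, we then have
$$\log Y_k\ge\log R-\big(Q-\tfrac12(k-n)\log\lambda\big)_+\qquad(k\ge n).$$
The total shortfall from $H$ is at most $nQ+Q(1+2Q/\log\lambda)$. This is $O(\tau Q)$, because $Q\le n=\tau$.

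*Step III: Choosing the path.* Against Eig-DRPP, take $\beta=e$ at every step. Then $Q=0$. By Lemma 1, (17) and (18), the loss on the path is at least $dH-O(T)$.

Now take any policy in the class defining $V_J$. At step $k$, the function
$$\beta\mapsto r(x_k)^d\,\hat p_k\big(Ax_k+r(x_k)\beta+\mu e\big)$$
is a density of the same class. Choose $\beta$ by Lemma 5, with $\theta=2d\kappa\tau$ for $k<n$ and $\theta=1$ for $k\ge n$. Since $\varphi_J(2d\kappa\tau)\le\varphi_J(\tau)+O(1)$ and $\varphi_J(1)=0$, the loss on the path is at least
$$d\sum_{k<T}\log Y_k+d\kappa\tau Q-n\varphi_J(\tau)-O(T)\ \ge\ dH-n\varphi_J(\tau)-O(T).$$
Lemma 4 completes the proof. Neither that lemma nor this construction requires $\hat p_k$ to depend only on $x_k$. ∎

## Appendix D: Proof of Theorem 3

Fix an admissible system. By (3), $\mathbb E[|w_k|^2\mid x_{0:k}]\le\gamma_2\operatorname{tr}\bar\Sigma$.

*Step I: Moments and part i).* By (7), $\mathbb ES_k$ is $O(1)$ if $\lambda<1$, $O(k+1)$ if $\lambda=1$, and $O(\lambda^k)$ if $\lambda>1$. Lemma 1, the bound $r\le R$ and Jensen's inequality give part i).

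If $\lambda=1$, apply (1) to a vector that norms $Ax$. This shows $\Psi(Ax)\le(1-c_1)\Psi(x)$ for a constant $c_1\in(0,1)$. For finite $R$, it follows that $\mathbb E\Psi(x_{k+1})\le(1-c_1)\mathbb E\Psi(x_k)+O(R)$. Therefore
$$\mathbb ES_k\lesssim\min\{T,R\}=\tau\qquad(\lambda=1,\ k<T).\tag{19}$$

*Step II: The loss of one step.* At $y=x_{k+1}$, the vector $\xi$ in (10) equals $|Cx_k|(\beta_k-e_k)+w_k$. By (12),
$$|e_k^\top\xi|\le|Cx_k|m_k+|w_k|,\qquad|\xi|^2\le4|Cx_k|^2m_k+2|w_k|^2.$$
Lemma 2 ii) then gives
$$-\log\hat p_k(x_{k+1})\le d\log S_k-\varphi_J(\theta_k)+O\big(1+\theta_k(m_k+\varepsilon_k)\big).\tag{20}$$

*Step III: The case $\lambda=1$.* Here $\theta_k=S_k$. For $k\ge1$ we have $S_k\lesssim S_{k-1}+|w_{k-1}|$ and $|w_{k-1}|\le S_{k-1}\varepsilon_{k-1}$. So Lemma 3 gives
$$S_k(m_k+\varepsilon_k)\lesssim S_{k-1}\varepsilon_{k-1}+S_k\varepsilon_k.$$
Summing (7) yields $\sum_{k<T}\mathbb ED_k=O(T)$, and hence $\sum_{k<T}\mathbb E[S_k\varepsilon_k]=O(T)$. Since also $S_0m_0=O(1)$, the error terms in (20) contribute $O(T)$.

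The remaining term is
$$d\log S_k-\varphi_J(S_k)=\tfrac{d-1}2\log S_k+\tfrac12\log L_J(S_k),$$
which is concave and nondecreasing in $S_k$. By Jensen's inequality and (19), its mean is at most $d\log\tau-\varphi_J(\tau)+O(1)$. Summing over $k$ proves ii) in this case.

*Step IV: The case $\lambda>1$.* Choose a constant $M\ge1$ such that $(\lambda-1)M\ge1+\mathbb E[\Psi(w_k)\mid x_{0:k}]$ for every admissible noise law. Put $U_k=\log(\Psi(x_k)+M)$. By (7) and $\log(1+s)\le s$,
$$\mathbb E[U_{k+1}-U_k\mid x_{0:k}]\le\log\lambda-\frac{1+D_k}{\lambda(\Psi(x_k)+M)}\le\log\lambda-c_2\,\mathbb E[\varepsilon_k\mid x_{0:k}]$$
for a constant $c_2>0$. Let $W=\sum_{k<n}(n-1-k)\mathbb E\varepsilon_k$. Since $\log S_k=U_k+O(1)$, summing twice gives
$$\sum_{k<n}\mathbb E\log S_k\le\sum_{k<n}k\log\lambda-c_2W+O(n).\tag{21}$$

The precisions $\theta_k$ decrease, $\theta_0\le n$, and $\mathbb E\varepsilon_k=O(1)$. So Lemma 3 gives
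$$\sum_{k<n}\theta_k\,\mathbb E(m_k+\varepsilon_k)\lesssim n+\eta W,\tag{22}$$
with a constant independent of $\eta$. Insert (21) and (22) into the sum of (20). For a small enough constant $\eta$, the total coefficient of $W$ is negative, so that term can be dropped.

Next, $\eta(n-k)\le\theta_k\le n$ implies
$$\sum_{k<n}\varphi_J(\theta_k)\ge\tfrac{d+1}2\log(\eta^nn!)-\tfrac n2\log L_J(n)=n\varphi_J(n)-O(n).$$
By Lemma 1, each step $k\ge n$ has expected loss at most $d\log R+O(1)$. The total expected loss is therefore at most $dH-n\varphi_J(\tau)+O(T)$, which proves ii).

*Step V: Part iii).* In Algorithm 1, omit the computation of $e_k$ and replace (10) by the density proportional to
$$\exp\Big(-\frac{\theta_k}{S_k}\,\big|\,|y-Ax_k|-|Cx_k|\,\big|\Big).$$
In polar coordinates, the integral of this function is $O(S_k^d/\theta_k)$. By (8), $|Cx_k|-|b_k|\lesssim D_k$. The loss at step $k$ is thus at most
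$$d\log S_k-\log\theta_k+O(1+\theta_k\varepsilon_k).$$
This is (20) with $\log$ in place of $\varphi_J$ and without $m_k$. Steps III and IV now apply with no use of Lemma 3, and hence with no use of Assumption 2. ∎
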